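# A Short Proof of the Local Representation of Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2014) states that the local log-likelihood ratio of Empirical Likelihood (EL) is asymptotically linear-quadratic, and builds a one-step estimator on this representation. We derive the representation from a finite-sample inequality whose proof takes a few lines. The argument needs no infinite divisibility, no convex hull argument and no solution of the Lagrange equation. The theorem is false under its printed hypothesis, so we prove it in a sharp corrected form: for mean-square continuous moment functions, the representation holds if and only if the population moment is asymptotically linear on the local scale. The limit theory of the estimator follows, including non-differentiable and over-identified models.

**Key words:** empirical likelihood, linear-quadratic representation, local asymptotic normality.

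## 1 Introduction

A moment restriction model describes a parameter $\theta\in\Theta\subset\mathbb R^d$ through the laws $P$ for which
$$\int m(x,\theta)\,dP(x)=0,$$
where $m$ takes values in $\mathbb R^k$. EL imposes the same restriction on a reweighted sample. Its log-likelihood is
$$\ell_n(\theta)=\sup\Big\{\sum_{i=1}^n\log np_i\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_i\,m(X_i,\theta)=0\Big\}.\tag{1.1}$$

The main theorem of Gao (2014, Theorem 2) asserts that $\ell_n(\theta+\delta_n\tau)-\ell_n(\theta)$ is asymptotically linear-quadratic in $\tau$ whenever the implied measure is infinitely divisible. The argument there passes through Poisson approximation, Hellinger affinities and a Karhunen–Loève expansion. Theorem 3 of that paper applies the representation to a local estimator.

This paper makes two contributions. The first is a short proof. A single explicit vector $w$ controls (1.1) from both sides. The weights $(1-w_i)/n$ satisfy the constraints exactly, which gives a lower bound. Multiplying any feasible weights by $1+w_i$ and using $\log x\le x-1$ gives an upper bound. The two bounds agree to second order. After that, only Chebyshev's inequality and the classical limit theorems for i.i.d. sums are needed.

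The second contribution is the correct hypothesis. **The printed theorem cannot be proved as it stands.** Example 1 has a bounded Lipschitz moment function and a Gaussian limit family, yet it has no non-trivial representation at any rate. We therefore assume mean-square continuity of $m$, and prove the representation in *every* such model and at *every* rate for which it holds with a bounded quadratic term. Example 2 shows that the continuity assumption cannot be deleted. We then prove Gao's Theorem 3, with corrections stated in Section 4. His results on global consistency and minimax risk are not treated.

Quadratic approximations of EL go back to Owen (1990). Non-smooth moments are studied by Molanes Lopez et al. (2009) and Parente and Smith (2011). Local expansions at the rate $n^{-1/2}$, under sufficient conditions, appear in Peng and Schick (2018) and Hjort et al. (2018). The existing proofs of the quadratic approximation follow three main routes.

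Owen's route places the origin in the convex hull of the moments, obtains a Lagrange multiplier, bounds it, expands it and substitutes it back. Peng and Schick (2013, Lemmas 5.1 and 5.2) turn these steps into a deterministic inequality, which is the closest predecessor of our Lemma 1. Hjort et al. (2009) assume the convex hull condition, pass to the dual problem, and compare its maximum with that of a quadratic. Duchi et al. (2021) and Namkoong (2026) work directly with the weights and allow general divergences. They compare the divergence with a quadratic over a whole ball of weights.

Each route has to confine an unknown multiplier, or a set of competing weights, to a region where Taylor's formula applies. Our proof has no such step, because the logarithm is expanded only at known numbers. Its ingredients are classical. The weights $(1-w_i)/n$ are those of Euclidean likelihood (Owen, 1991), and the upper bound is an instance of weak duality.

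Section 2 gives the inequality, Section 3 the representation and Section 4 the estimator. Section 5 contains the examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Empirical Likelihood

Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$, and write $M(\theta)=\mathbb E\,m(X,\theta)$. Let $\theta_0$ be an interior point of $\Theta$ with $M(\theta_0)=0$. The results thus apply at any interior parameter value, under a law that satisfies the restriction at that value. This is how we read the convergence "in $\tilde P_{\theta,n}$-law" of Gao (2014).

When the constraints in (1.1) can be met, the maximizer is the vector of implied probabilities $\tilde p_i(\theta)$. Otherwise $\ell_n(\theta)=-\infty$. Since $\log x\le x-1$, we always have $\ell_n\le0$. Define
$$\Lambda_n(\theta,\vartheta)=\ell_n(\theta)-\ell_n(\vartheta)=\sum_{i=1}^n\log\frac{\tilde p_i(\theta)}{\tilde p_i(\vartheta)},\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n m(X_i,\theta_0).$$
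A statement involving $o_p(1)$ includes the assertion that its terms are well defined with probability tending to one.

The first result is deterministic. Fix $\theta$ and put $y_i=m(X_i,\theta)$, $s=\sum_i y_i$ and $\bar y=s/n$. Suppose that $C=\sum_i(y_i-\bar y)(y_i-\bar y)^T$ is invertible, and let
$$Q=s^TC^{-1}s,\qquad h=\max_i\,(y_i-\bar y)^TC^{-1}(y_i-\bar y).$$

**Lemma 1.**

(i) *If $hQ\le 1/4$, then the implied probabilities exist and*
$$\big|\ell_n(\theta)+\tfrac12Q\big|\le h^{1/2}Q^{3/2}.$$

(ii) *If $h\le1/4$, then $\ell_n(\theta)\le1-\sqrt Q$.*

Part (ii) is used only to show that our hypothesis is necessary. To pass to the limit we impose the following condition.

**Condition 1.**

(i) $V=\mathbb E\,m(X,\theta_0)m(X,\theta_0)^T$ is finite and invertible.

(ii) $\mathbb E|m(X,\theta)-m(X,\theta_0)|^2\to0$ as $\theta\to\theta_0$.

Part (i) gives $Z_n\rightsquigarrow\mathcal N(0,V)$. Part (ii) allows $m(x,\cdot)$ to jump, as in quantile models. It also holds when $m(x,\cdot)$ is continuous and has a square-integrable envelope near $\theta_0$.

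**Lemma 2.** *Assume Condition 1. Let $\theta_n\to\theta_0$ be non-random, and put $a_n=\sqrt n\,M(\theta_n)$.*

(i) *If $a_n$ is bounded, then $\ell_n(\theta_n)=-\frac12(Z_n+a_n)^TV^{-1}(Z_n+a_n)+o_p(1)$.*

(ii) *Along any subsequence on which $|a_n|\to\infty$, we have $\ell_n(\theta_n)\to-\infty$ in probability.*

## 3 Localization of EL

### 3.1 Approximation for an Asymptotically Linear Moment

Fix positive numbers $\delta_n\to0$. We say that EL has a *local representation* if there are random vectors $S_{0,n}$ and non-random symmetric matrices $K_{0,n}$ such that
$$\Lambda_n(\theta_0+\delta_n\tau_n,\theta_0)=\tau_n^TS_{0,n}-\tfrac12\tau_n^TK_{0,n}\tau_n+o_p(1)\tag{3.1}$$
for every bounded non-random sequence $\tau_n$. This is the conclusion of Gao's Theorem 2.

**Condition 2.** There is a bounded sequence of $k\times d$ matrices $G_n$ such that, for every bounded sequence $\tau_n$,
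$$\sqrt n\,M(\theta_0+\delta_n\tau_n)-G_n\tau_n\to0.$$

**Theorem 1.** *Assume Condition 1. Then (3.1) holds with bounded $K_{0,n}$ if and only if Condition 2 holds. In that case one may take*
$$S_{0,n}=-G_n^TV^{-1}Z_n,\qquad K_{0,n}=G_n^TV^{-1}G_n,\tag{3.2}$$
*and every other choice differs from this one by $o_p(1)$.*

*Remark 1.* If $G_n\to G$, then $K_{0,n}\to K=G^TV^{-1}G$ and $S_{0,n}\rightsquigarrow\mathcal N(0,K)$. Thus (3.1) is the local asymptotic normality (LAN) expansion of the EL ratio.

*Remark 2.* Condition 1(ii) enters only through the two sample relations (A.3) below. If those relations hold uniformly over bounded sets of $\tau$, with $a_n=G_n\tau$, then so does (3.1), because Lemma 1 is deterministic. The same proof therefore gives uniform expansions of the kind used by Peng and Schick (2018).

### 3.2 Comparison with Other Conditions

Gao (2014) also discusses differentiability of $m$ and differentiability in quadratic mean (DQM). Both are covered, and neither requires $k=d$.

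**Proposition 1.** *Let $\delta_n=n^{-1/2}$. Then (3.1) and (3.2) hold with $G_n=G$ in each of the following cases.*

(a) *Condition 1 holds and $M$ has derivative $G$ at $\theta_0$.*

(b) *Condition 1(i) holds and, for some integrable $\dot m$,*
$$\mathbb E|m(X,\theta_0+t)-m(X,\theta_0)-\dot m(X)t|=o(|t|).$$
*Here $G=\mathbb E\,\dot m(X)$.*

(c) *Condition 1 holds, and $P_0=P_{\theta_0}$ for a dominated family $\{P_\theta\}$ that is DQM at $\theta_0$ with score $\sigma$. Moreover, near $\theta_0$, $\int m(x,\theta)\,dP_\theta=0$ and $\int|m(x,\theta)|^2dP_\theta$ is bounded. Here $G=-\mathbb E[m(X,\theta_0)\sigma(X)^T]$.*

## 4 Local Estimation

The estimator of Gao (2014) is Le Cam's one-step construction (Le Cam and Yang, 2000, Chapter 6) applied to $\Lambda_n$.

**Definition.** Fix a basis $u_1,\dots,u_d$ of $\mathbb R^d$.

*Step 1.* Take an estimator $\theta_n^*$ such that $\tau_n^*=\delta_n^{-1}(\theta_n^*-\theta_0)=O_p(1)$. It must take values in a non-random grid $\Theta_n$. For each $b$, the number of grid points within $b\delta_n$ of $\theta_0$ must be bounded in $n$. Put $F_n(u)=\Lambda_n(\theta_n^*+\delta_nu,\theta_n^*)$.

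*Step 2.* Define $K_n$ by $u_i^TK_nu_j=F_n(u_i)+F_n(u_j)-F_n(u_i+u_j)$.

*Step 3.* Define $S_n$ by $u_j^TS_n=F_n(u_j)+\frac12u_j^TK_nu_j$.

*Step 4.* Set $T_n=\theta_n^*+\delta_nK_n^{-1}S_n$, or $T_n=\theta_n^*$ if this is undefined.

The grid in Step 1 allows (3.1) to be used at a random point. Steps 2 and 3 fit a quadratic to $F_n$, and Step 4 maximizes it. The proof of the next theorem is Le Cam's argument, included for completeness.

**Theorem 2.** *Suppose that (3.1) holds, that $S_{0,n}=O_p(1)$, and that the eigenvalues of $K_{0,n}$ stay in a compact subset of $(0,\infty)$. Put $S_n^*=S_{0,n}-K_{0,n}\tau_n^*$. Then:*

(i) *$K_n-K_{0,n}=o_p(1)$ and $K_n^{-1}S_n-K_{0,n}^{-1}S_n^*=o_p(1)$.*

(ii) *$\delta_n^{-1}(T_n-\theta_0)=K_{0,n}^{-1}S_{0,n}+o_p(1)=O_p(1)$.*

(iii) *If the coefficients are those of (3.2), as supplied by Theorem 1 or Proposition 1, then*
$$K_{0,n}^{1/2}\,\delta_n^{-1}(T_n-\theta_0)\rightsquigarrow\mathcal N(0,I_d).$$
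*In particular, if $G_n\to G$, then $\delta_n^{-1}(T_n-\theta_0)\rightsquigarrow\mathcal N\big(0,(G^TV^{-1}G)^{-1}\big)$.*

Unlike Gao's Theorem 3(iii), part (iii) assumes neither DQM nor just-identification.

*Remark 3.* The statement corrects the printed one in four places.

1. The linear coefficient in (i) must be $S_n^*$, the coefficient of the expansion centred at $\theta_n^*$.
2. The limiting covariance is the inverse of the printed matrix. For $m=x-\theta$ it is $\operatorname{Var}X$.
3. Invertibility of $K_{0,n}$, asserted in Gao's Proposition 2, must be assumed. For $m=x-\theta^3$, $\theta_0=0$ and $\delta_n=n^{-1/2}$, Theorem 1 gives $K_{0,n}\to0$.
4. Steps 2 and 3 must use the summed log-ratio, not its average. This rescales $K_n$ and $S_n$ but leaves $T_n$ unchanged.

## 5 Examples

Throughout this section $\Theta=[-1/4,1/4]$ and $\theta_0=0$. Each moment function is continuous in $\theta$, has an integrable envelope and satisfies $m(X,0)^2=1$. In each case $M$ has a unique, well-separated zero. Hence Condition 1 of Gao (2014) holds.

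Taking $\tau=\pm1$ in (3.1) gives the necessary relation
$$\Lambda_n(\delta_n,0)+\Lambda_n(-\delta_n,0)=-K_{0,n}+o_p(1),\tag{5.1}$$
in which $K_{0,n}$ is non-random.

**Example 1 (infinite divisibility is not sufficient).** Let $X=\pm1$ with equal probabilities, and let
$$m(x,\theta)=x-g(\theta),\qquad g(\theta)=2\theta+|\theta|.$$
Once both signs have been observed, the constraint forces the implied measure to put mass $(1\pm g(\theta))/2$ on $\pm1$. Therefore
$$\Lambda_n(\theta,0)=\sum_i\log\big(1+g(\theta)X_i\big)=\sqrt n\,Z_n\operatorname{artanh}g(\theta)+\frac n2\log\big(1-g(\theta)^2\big).$$
This is a sum of i.i.d. increments. At $\theta=\tau/\sqrt n$ it converges in law to $g(\tau)Z-\frac12g(\tau)^2$, with $Z$ standard normal. The limit is the log-likelihood ratio of the Gaussian family $\mathcal N(g(\tau),1)$, so it is infinitely divisible.

Suppose that (3.1) holds at some rate $\delta_n$, with $K_{0,n}$ bounded or not. The left side of (5.1) equals $b_nZ_n$ plus a non-random term, where
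$$b_n=\sqrt n\,(\operatorname{artanh}3\delta_n-\operatorname{artanh}\delta_n)\sim2\sqrt n\,\delta_n.$$
Since $Z_n$ has a non-degenerate limit, (5.1) forces $\sqrt n\,\delta_n\to0$; see (A.5). Then $\Lambda_n(\pm\delta_n,0)=o_p(1)$, so $S_{0,n}=o_p(1)$ and $K_{0,n}\to0$. Thus the representation fails at the rate $n^{-1/2}$, and it is trivial at every rate at which it holds.

We have read the hypothesis as in Section 3.1 of Gao (2014), where it concerns the log-likelihood ratio in large samples. Other readings do not help. A finitely supported implied measure is infinitely divisible only if it is a point mass. If population laws are meant, the laws $\mathcal N(g(\theta),1)$ are infinitely divisible and satisfy the same restriction. Their log-ratio is $\sqrt n\,Z_ng(\theta)-ng(\theta)^2/2$, and it fails (5.1) in the same way.

**Example 2 (Condition 1(ii) cannot be deleted).** Let $X=(Y,\varepsilon,U)$ have independent components, with $Y$ and $\varepsilon$ uniform on $\{-1,1\}$ and $U$ uniform on $(0,1)$. Put
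$$m(X,\theta)=Y-\theta+\eta(\theta),\qquad \eta(\theta)=\varepsilon|\theta|^{-1/2}(1-U/|\theta|)_+,\qquad\eta(0)=0.$$
Then $|\eta|\le U^{-1/2}$, $V=1$ and $M(\theta)=-\theta$. Condition 2 therefore holds with $\delta_n=n^{-1/2}$.

The variable $\eta(\delta_n)=\eta(-\delta_n)$ has mean zero and variance $1/3$. It is uncorrelated with $Y$ and bounded by $n^{1/4}$. By Lindeberg's theorem, $(Z_n,n^{-1/2}\sum_i\eta_i(\delta_n))$ converges in law to a pair $(Z,W)$ of independent centred normal variables with variances $1$ and $1/3$. At $\theta=\pm\delta_n$, Chebyshev's inequality gives $C/n=4/3+o_p(1)$, and hence $h=o_p(1)$. By Lemma 1(i), the left side of (5.1) converges in law to
$$Z^2-\tfrac34(Z+W)^2-\tfrac34 .$$
This limit is not constant, so (3.1) fails.

**Example 3 (no derivative is needed).** Let $X=\pm1$ with equal probabilities, and let $m(x,\theta)=x+\theta\log|\theta|$, with $0\log0=0$. Neither $m$ nor $M$ is differentiable at $0$. For $\delta_n=2/(\sqrt n\log n)$,
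$$\sqrt n\,M(\delta_n\tau)=\frac{2\tau(\log\delta_n+\log|\tau|)}{\log n}\to-\tau$$
uniformly on bounded sets. Theorem 1 gives (3.1) with $S_{0,n}=Z_n$ and $K_{0,n}=1$.

## 6 Conclusion

The local representation of EL follows from two explicit bounds built from the Euclidean likelihood weights. Under mean-square continuity, it holds exactly when the population moment is asymptotically linear on the chosen scale. As Gao (2014) intended, neither the representation nor the local estimator requires derivatives of the moment function.

## Appendix A. Proof of Theorems

### Proof of Lemma 1

Put $w_i=s^TC^{-1}(y_i-\bar y)$. Since $\sum_iy_i(y_i-\bar y)^T=C$, we have
$$\sum_iw_i=0,\qquad\sum_iw_iy_i=s,\qquad\sum_iw_i^2=Q.$$
Also $|w_i|\le\sqrt{hQ}$ by the Cauchy–Schwarz inequality. For $|x|\le\frac12$ one has $|\log(1+x)-x+x^2/2|\le|x|^3$. Hence, whenever $|t|\sqrt{hQ}\le\frac12$,
$$\Big|\sum_i\log(1+tw_i)+\tfrac12t^2Q\Big|\le|t|^3h^{1/2}Q^{3/2}.\tag{A.1}$$
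Any feasible weights satisfy $\sum_inp_iw_i=s^TC^{-1}(0-s)=-Q$. For the same $t$, the inequality $\log x\le x-1$ therefore gives
$$\sum_i\log np_i+\sum_i\log(1+tw_i)\le\sum_i\big[np_i(1+tw_i)-1\big]=-tQ.\tag{A.2}$$

(i) The weights $(1-w_i)/n$ are positive, and they are feasible by the first two identities. Combining this with (A.2) at $t=1$,
$$\sum_i\log(1-w_i)\ \le\ \ell_n(\theta)\ \le\ -Q-\sum_i\log(1+w_i).$$
By (A.1) at $t=\pm1$, both ends lie within $h^{1/2}Q^{3/2}$ of $-Q/2$.

(ii) If $Q=0$, use $\ell_n\le0$. Otherwise take $t=Q^{-1/2}$ in (A.1) and (A.2), which gives $\ell_n(\theta)\le-\sqrt Q+\frac12+h^{1/2}\le1-\sqrt Q$. ∎

### Proof of Lemma 2

The estimates here are standard; compare Peng and Schick (2013, Section 6). Write $y_i=m(X_i,\theta_n)=\xi_i+D_i$, where $\xi_i=m(X_i,\theta_0)$. Since $\mathbb E|D_1|^2\to0$ and $\sqrt n\,\mathbb ED_1=a_n$, the inequalities of Markov and Chebyshev give
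$$\frac1n\sum_i|D_i|^2=o_p(1),\qquad\frac1{\sqrt n}\sum_iD_i=a_n+o_p(1).\tag{A.3}$$
The first relation, the Cauchy–Schwarz inequality and the law of large numbers yield $\bar y=o_p(1)$ and $C/n=V+o_p(1)$. For every $\epsilon>0$,
$$\Pr\big(\max_i|\xi_i|>\epsilon\sqrt n\big)\le\epsilon^{-2}\,\mathbb E\big[|\xi_1|^2\mathbf 1\{|\xi_1|>\epsilon\sqrt n\}\big]\to0,$$
and $\max_i|D_i|^2\le\sum_i|D_i|^2=o_p(n)$. Consequently
$$h=o_p(1),\qquad Q=(1+o_p(1))\,n^{-1}s^TV^{-1}s,\qquad n^{-1/2}s=Z_n+a_n+o_p(1).$$
If $a_n$ is bounded, then $Q=O_p(1)$ and Lemma 1(i) gives (i). If $|a_n|\to\infty$, then $Q\to\infty$ in probability and Lemma 1(ii) gives (ii). ∎

### Proof of Theorem 1

Write $L_n(\tau)=\Lambda_n(\theta_0+\delta_n\tau,\theta_0)$ and $a_n(\tau)=\sqrt n\,M(\theta_0+\delta_n\tau)$. Let $\tau_n$ be bounded. If $a_n(\tau_n)$ is bounded, apply Lemma 2(i) at $\theta_0+\delta_n\tau_n$ and at $\theta_0$, and subtract:
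$$L_n(\tau_n)=-a_n(\tau_n)^TV^{-1}Z_n-\tfrac12a_n(\tau_n)^TV^{-1}a_n(\tau_n)+o_p(1).\tag{A.4}$$

*Sufficiency.* Substituting $a_n(\tau_n)=G_n\tau_n+o(1)$ in (A.4) gives (3.1) with the coefficients (3.2). This completes the proof of the representation.

*Necessity.* We first note that, for non-random vectors $b_n$ and numbers $c_n$,
$$b_n^TZ_n+c_n=o_p(1)\quad\Longrightarrow\quad b_n\to0.\tag{A.5}$$
Otherwise, along a subsequence, $|b_n|$ is bounded away from zero and $b_n/|b_n|\to b$. Then $b^TZ_n+c_n/|b_n|=o_p(1)$, which is impossible because $b^TZ_n$ has a non-degenerate normal limit.

Assume (3.1) with bounded $K_{0,n}$. Since $\ell_n\le0$,
$$\ell_n(\theta_0+\delta_n\tau_n)\ge\ell_n(\theta_0+\delta_n\tau_n)+\ell_n(\theta_0-\delta_n\tau_n)=2\ell_n(\theta_0)-\tau_n^TK_{0,n}\tau_n+o_p(1).$$
The right side is $O_p(1)$ by Lemma 2(i). By Lemma 2(ii), $a_n(\tau_n)$ is bounded. Thus (A.4) holds for every bounded sequence $\tau_n$.

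Let $e_1,\dots,e_d$ be the coordinate vectors, and let $G_n$ have the bounded columns $a_n(e_j)$. Consider
$$L_n(\tau_n)-\sum_j\tau_{n,j}L_n(e_j).$$
By (3.1) this is a non-random term plus $o_p(1)$, because $S_{0,n}$ cancels. By (A.4) it equals $-(a_n(\tau_n)-G_n\tau_n)^TV^{-1}Z_n$ plus a non-random term plus $o_p(1)$. Now (A.5) gives Condition 2.

*Uniqueness.* For fixed $\tau$, the difference and the sum of $L_n(\tau)$ and $L_n(-\tau)$ determine $\tau^TS_{0,n}$ and $\tau^TK_{0,n}\tau$ up to $o_p(1)$. Take $\tau=e_i$ and $\tau=e_i+e_j$. ∎

### Proof of Theorem 2

Let $R_n(\tau)$ be the remainder in (3.1), taken to be infinite when it is undefined. Since (3.1) holds along every bounded sequence,
$$\sup_{|\tau|\le c}\Pr(|R_n(\tau)|>\epsilon)\to0\qquad\text{for all }c,\epsilon>0.$$
On the event $|\tau_n^*|\le b$, the variable $\tau_n^*$ lies in a non-random set of at most $N_b$ points, where $N_b$ does not depend on $n$. Hence, for fixed $u$,
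$$\Pr(|R_n(\tau_n^*+u)|>\epsilon)\le\Pr(|\tau_n^*|>b)+N_b\sup_{|\tau|\le b+|u|}\Pr(|R_n(\tau)|>\epsilon).$$
Letting $n\to\infty$ and then $b\to\infty$ shows that $R_n(\tau_n^*+u)=o_p(1)$. Subtracting the expansion at $\tau_n^*$ from that at $\tau_n^*+u$ gives
$$F_n(u)=u^TS_n^*-\tfrac12u^TK_{0,n}u+o_p(1).$$

(i) Insert this in Steps 2 and 3. Since the $u_j$ form a basis, $K_n=K_{0,n}+o_p(1)$ and $S_n=S_n^*+o_p(1)$. The claim follows because $K_{0,n}^{-1}$ is bounded and $S_n^*=O_p(1)$.

(ii) By (i), $\delta_n^{-1}(T_n-\theta_0)=\tau_n^*+K_{0,n}^{-1}S_n^*+o_p(1)=K_{0,n}^{-1}S_{0,n}+o_p(1)$.

(iii) By (ii), the normalized estimator equals $B_nV^{-1/2}Z_n+o_p(1)$, where $B_n=-K_{0,n}^{-1/2}G_n^TV^{-1/2}$ satisfies $B_nB_n^T=I_d$. Every subsequence has a further subsequence on which $B_n$ converges, and along it the limit law is $\mathcal N(0,I_d)$. ∎

## Appendix B. Other Technical Details

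### Proof of Proposition 1

(a) Differentiability of $M$ gives Condition 2 with $G_n=G$.

(b) Here $M$ has derivative $G$, so it suffices to verify (A.3) at $\theta_n=\theta_0+\tau_n/\sqrt n$. By Markov's inequality,
$$D_i=n^{-1/2}\dot m(X_i)\tau_n+\rho_i,\qquad\sum_i|\rho_i|=o_p(\sqrt n).$$
The law of large numbers gives the second relation of (A.3), and also $\sum_i|D_i|=O_p(\sqrt n)$. Integrability of $\dot m$ gives $\max_i|\dot m(X_i)|=o_p(n)$, so $\max_i|D_i|=o_p(\sqrt n)$. Multiplying the last bound by the bound on $\sum_i|D_i|$ gives the first relation.

(c) This is the generalized information equality; compare Newey (1990). Let $r_t^2$ be the density of $P_{\theta_0+t}$ with respect to the dominating measure $\mu$. DQM means that
$$\|r_t-r_0-\tfrac12t^T\sigma r_0\|_{L^2(\mu)}=o(|t|),\qquad\sigma\in L^2(P_0).$$
The functions $f_t=m(\cdot,\theta_0+t)(r_t+r_0)$ are bounded in $L^2(\mu)$ for small $t$. Since $\int m(\cdot,\theta_0+t)\,r_t^2\,d\mu=0$,
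$$M(\theta_0+t)=-\int f_t\,(r_t-r_0)\,d\mu=-\tfrac12\,\mathbb E\big[(f_t/r_0)\,\sigma^T\big]\,t+o(|t|).$$
The variables $f_t/r_0$ are bounded in $L^2(P_0)$ and converge in probability to $2m(X,\theta_0)$. By the Cauchy–Schwarz inequality, their products with $\sigma^T$ are uniformly integrable. The expectation therefore tends to $-2G$, and case (a) applies. ∎
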